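# Cross-Validation for Regression with Multi-Way and Large Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies least squares model selection when each observation belongs to a bounded number of possibly overlapping clusters, as in multi-way and dyadic samples. Each observation is predicted after deleting all observations that share a cluster with it. We show that this form of cross-validation is asymptotically optimal. The assumptions are vanishing cluster leverage, $2s>2$ bounded error moments, a limit on cancellation between clustering dimensions (automatic under one-way clustering), and a growth condition relating the largest cluster size $N$ to the optimal mean squared error $Q$. Suppose that the mean squared error of each model is at least proportional to its dimension and that $Q\to\infty$. For nested models it then suffices that $N=O(Q^{1-1/s})$, and at any faster rate there are designs in which no selection rule attains the optimal mean squared error. For polynomially growing lists of non-nested models, we find the exact worst-case rate for cross-validation under one-way clustering. The results contain the optimality theorem of Hansen (2025).

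## 1 Introduction

Applied regressions are often clustered in several dimensions, and the clusters are often large. This paper develops an optimality theory for cross-validation which allows both features.

Our starting point is Hansen (2025), who proves that delete-cluster cross-validation (CCV) is asymptotically optimal under one-way clustering. His theorem requires more than four error moments, cluster covariance matrices with bounded eigenvalues, and a largest cluster size $N$ of smaller order than the square root of the optimal mean squared error (MSE) $Q$. The eigenvalue bound excludes random effects with growing clusters. He leaves multi-way clustering as an open problem.

We solve that problem, and we also strengthen the one-way theorem. Table 1 gives the comparison. The errors have $2s$ bounded moments and model $m$ has $k(m)$ regressors. Both columns assume vanishing cluster leverage, $Q\to\infty$, and an MSE at least proportional to $k(m)$. With overlapping clusters we also need Assumption 1.3 below, which follows from two-sided eigenvalue bounds and cannot be omitted.

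**Table 1: Conditions for Asymptotic Optimality**

| | Hansen (2025) | This paper |
|---|---|---|
| Clustering | one-way | one-way, multi-way, dyadic |
| Largest covariance eigenvalue | bounded | may diverge |
| Moments, nested models | more than 4 | more than 2 |
| Nested models | $N^s=o(Q^{s/2-1})$ | $N^s=O(Q^{s-1})$ |
| One-way, $k(m)\ge Am^\phi$, $\phi<1$ | $N^s=o(Q^{s/2-1/\phi})$ | $N^s=o(Q^{s-1/\phi})$ |

The last two rates cannot be improved in the worst case.

For independent observations, the optimality of cross-validation is due to Li (1987) and Andrews (1991). Baraud (2000) treats penalized selection under weak moment conditions. Deleting whole subjects goes back to Rice and Silverman (1991). Xu and Huang (2012) show that the one-way criterion approximates the loss of a penalized spline at a nonrandom tuning parameter. They allow growing clusters, under a fourth moment bound on all standardized linear combinations within a cluster. Gao, Zhang, Wang, and Zou (2016) study the corresponding model averaging problem.

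Multi-way variance estimation was developed by Cameron, Gelbach, and Miller (2011), whose inclusion–exclusion formula we use throughout. Distribution theory includes Davezies, D'Haultfœuille, and Guyonvarch (2021), Menzel (2021), and Yap (2024). Like Yap, we assume neither exchangeability nor a latent-variable representation.

The deletion scheme is not new. It is a case of neighborhood cross-validation (Burman, Chow, and Nolan, 1994; Wood, 2024) and is related to the multi-way cross-fitting of Chiang, Kato, Ma, and Sasaki (2022). Our contribution is its optimality theory.

Sections 2–4 introduce the regression, the criterion, and the MSE. Section 5 contains the main theorem. Section 6 refines it for one-way clustering, and Section 7 examines the sharpness of the conditions. Section 8 concludes. Moment inequalities and proofs are in Section 9.

## 2 Clustered Regression

The sample satisfies
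$$Y_i=\mu_i+e_i,\qquad \mathbb E[e_i]=0,\qquad i=1,\dots,n,$$
or $Y=\mu+e$ in vector notation. Set $\Sigma=\mathbb E[ee']$. All probabilities and expectations are conditional on the regressors. The design may change with $n$.

There are $G$ known clusters $I_1,\dots,I_G\subset\{1,\dots,n\}$, and the largest has $N$ members. Observation $i$ belongs to the clusters $c(i)=\{g:i\in I_g\}$, where $1\le|c(i)|\le d$. One-way clustering has $d=1$. Two-way clustering has $d=2$, with a cluster for each row and each column. Dyadic data have $d=2$, with a cluster for each node.

Observations $i$ and $j$ are *linked*, written $i\sim j$, if they share a cluster. A random $n$-vector $v$ is *dissociated* if $(v_i)_{i\in I}$ and $(v_j)_{j\in I'}$ are independent whenever no member of $I$ is linked to a member of $I'$. For $d=1$ this is mutual independence across clusters. Coordinatewise functions of a dissociated vector are dissociated.

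For $S\subset\{1,\dots,G\}$, let $\Delta_S$ be the diagonal matrix with $i$th entry $1\{S\subset c(i)\}$. It selects the intersection of the clusters in $S$. We have $\Delta_\emptyset=I_n$, and we write $\Delta_g=\Delta_{\{g\}}$. In the positive semi-definite order,
$$\Delta_S\Delta_T=\Delta_{S\cup T},\qquad \sum_S\Delta_S\le 2^dI_n,\qquad \Delta_S=0\ \text{ if }|S|>d. \tag{1}$$
We use inclusion–exclusion in the form
$$1\{T\cap U=\emptyset\}=\sum_{S\subset T\cap U}(-1)^{|S|}. \tag{2}$$

Model $m=1,\dots,M$ has an $n\times k(m)$ regressor matrix $X(m)$ of rank $k(m)\ge1$, with rows $X_i(m)'$ and projection matrix $P(m)$. Its least squares fit is $\widehat\mu(m)=P(m)Y$. The largest cluster leverage is
$$h=\max_m\max_g\|\Delta_gP(m)\Delta_g\|,$$
where $\|\cdot\|$ is the spectral or Euclidean norm.

## 3 Cross-Validation

To predict $Y_i$ we delete every cluster containing $i$:
$$\widetilde\beta_{-i}(m)=\Big(\sum_{j\not\sim i}X_j(m)X_j(m)'\Big)^{-1}\sum_{j\not\sim i}X_j(m)Y_j .$$
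The inverse exists when $dh<1$. The criterion is
$$\mathrm{CCV}(m)=\sum_{i=1}^n\big(Y_i-X_i(m)'\widetilde\beta_{-i}(m)\big)^2, \tag{3}$$
and $\widehat m_{\mathrm{CCV}}$ is any minimizer. For $d=1$ this is the criterion of Hansen (2025). In a two-way sample it deletes the row and the column of each observation, and so requires one regression per nonempty cell.

## 4 MSE

Let $b(m)=(I_n-P(m))\mu$. The loss and its expectation are
$$L(m)=\|\widehat\mu(m)-\mu\|^2=\|b(m)\|^2+e'P(m)e,$$
$$\mathrm{MSE}(m)=\|b(m)\|^2+\operatorname{tr}(P(m)\Sigma). \tag{4}$$
Let $m_{\mathrm{opt}}$ minimize (4), and set $Q=\mathrm{MSE}(m_{\mathrm{opt}})$. We take $Q>0$.

For dissociated errors, (2) gives
$$\operatorname{tr}(P(m)\Sigma)=\sum_{S\ne\emptyset}(-1)^{|S|+1}V_S(m),\qquad V_S(m)=\operatorname{tr}(\Delta_SP(m)\Delta_S\Sigma)\ge0. \tag{5}$$
In a two-way sample, this is the row variance plus the column variance minus the cell variance. The same sum without the signs is
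$$\bar V(m)=\sum_{S\neq\emptyset}V_S(m).$$

**Example 1** *All clusters have size $N$, and $n/N\to\infty$. In the one-way version, the error is a cluster effect plus an idiosyncratic term, and the regressors are constant within clusters. In the two-way version, the sample is an $N\times N$ panel. The error is the sum of a row effect, a column effect, and an idiosyncratic term, and each regressor is constant within rows or within columns. All error components are independent with mean zero and bounded $2s$-th moments, $s>1$. The cluster effects have variance $\sigma^2>0$. The models are nested, with $k(m)=m$ and $\|b(m)\|^2\ge c_0nm^{-a}$ for some $a,c_0>0$. Then*
$$\mathrm{MSE}(m)\ge c_0nm^{-a}+\sigma^2Nm. \tag{6}$$

The one-way version corresponds to the running example of Hansen (2025). Because $\lambda_{\max}(\Sigma)\ge\sigma^2N$, his theorem covers it only when $N$ is bounded.

## 5 Asymptotic Optimality of CCV

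**Assumption 1** *For constants $d$, $s>1$, $D$, and $K$ which do not depend on $n$:*

1. *Each observation belongs to at most $d$ clusters, and $e$ is dissociated.*
2. *$\mathbb E|e_i|^{2s}\le D$ for all $i$.*
3. *$\bar V(m)\le K\,\mathrm{MSE}(m)$ for all $m$.*

Assumption 1.1 leaves the dependence between linked observations unrestricted. Assumption 1.2 allows infinite fourth moments. Assumption 1.3 prevents the terms in (5) from being much larger than the MSE and then canceling.

Some of our statements also use, for a constant $\underline\lambda>0$,
$$\mathrm{MSE}(m)\ge\underline\lambda\,k(m)\quad\text{for all }m, \tag{7}$$
which follows from $\lambda_{\min}(\Sigma)\ge\underline\lambda$. Assumption 1.3 holds in each of the following cases.

- The clustering is one-way. Then $\bar V(m)=\operatorname{tr}(P(m)\Sigma)$, so $K=1$.
- Condition (7) holds and $\lambda_{\max}(\Sigma)$ is bounded. This is because $\bar V(m)\le2^d\lambda_{\max}(\Sigma)k(m)$.
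- Condition (7) holds, $d=2$, and two distinct clusters share at most a bounded number $N_2$ of observations. Then (5) gives $\bar V(m)\le\mathrm{MSE}(m)+2N_2D^{1/s}k(m)$. This covers panels and dyadic samples with one observation per cell.

Call a set of models a *nested family* if their column spaces are totally ordered by inclusion. A single model is a nested family. For a nested family $\mathcal F$ and $\gamma\in(0,1)$, define
$$Q_{\mathcal F}=\min_{m\in\mathcal F}\mathrm{MSE}(m),\qquad \lambda_{\mathcal F}=\min_{m\in\mathcal F}\frac{\mathrm{MSE}(m)}{k(m)},\qquad \omega_{\mathcal F}=\frac{N^s}{\lambda_{\mathcal F}Q_{\mathcal F}^{s-1}},$$
$$\pi_{\mathcal F}=\min\Big\{\omega_{\mathcal F}^\gamma,\ \frac N{Q_{\mathcal F}}+(h^{s-1}\omega_{\mathcal F})^\gamma\Big\}.$$

**Theorem 1** *Let Assumption 1 hold and let $\epsilon,\gamma\in(0,1)$. There are $h_0>0$ and $C<\infty$, depending only on $(d,s,D,K,\epsilon,\gamma)$, with the following property. If $h\le h_0$, then for every partition of the models into nested families,*
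$$\mathbb P\left[\max_m\frac{|\mathrm{CCV}(m)-\mathrm{MSE}(m)-e'e|+|L(m)-\mathrm{MSE}(m)|}{\mathrm{MSE}(m)}>\epsilon\right]\le C\sum_{\mathcal F}\pi_{\mathcal F}. \tag{8}$$

The bound holds in finite samples and does not depend on the number of models within a family. It leads to our main result.

**Theorem 2** *Let Assumption 1 hold and $h\to0$. If $\sum_{\mathcal F}\pi_{\mathcal F}\to0$ for some fixed $\gamma\in(0,1)$ and some sequence of partitions, then*
$$\frac{\mathrm{MSE}(\widehat m_{\mathrm{CCV}})}{\mathrm{MSE}(m_{\mathrm{opt}})}\xrightarrow[p]{}1\qquad\text{and}\qquad\frac{L(\widehat m_{\mathrm{CCV}})}{\min_mL(m)}\xrightarrow[p]{}1. \tag{9}$$
*When (7) holds and $Q\to\infty$, the condition on $\sum_{\mathcal F}\pi_{\mathcal F}$ is satisfied in each of the following cases.*

*(a) The models are nested and $N^s=O(Q^{s-1})$.*

*(b) $k(m)\ge Am^\phi$ for constants $A,\phi>0$, and $N^s=o(Q^\kappa)$ for some $\kappa<s-1-1/\phi$.*

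The constants in Theorem 1 do not depend on the regressors. If the regressors are random and the limit conditions hold in probability, (9) therefore holds unconditionally by bounded convergence.

Theorems 1 and 2 contain Theorems 2 and 3 of Hansen (2025). His assumptions give $d=1$, $h\to0$, (7), $s=2r$ with $r>1$, $k(m)\ge Am^\phi$ with $\phi>1/r$, and $N^{2r}=o(Q^{r-1/\phi})$. This is case (b) with $\kappa=r-1/\phi$. His upper bound on the eigenvalues is not needed.

Strong dependence relaxes the restriction on cluster size, because it increases $\lambda_{\mathcal F}$.

**Example 2** *In either version of Example 1, Assumption 1 holds. By (6), $\lambda_{\mathcal F}\ge\sigma^2N$ and $Q/N\to\infty$ for the family of all models. Hence*
$$\omega_{\mathcal F}\le\sigma^{-2}(N/Q)^{s-1}\to0.$$
*CCV is asymptotically optimal whenever $h\to0$, with no further restriction on $N$.*

## 6 One-Way Clustering

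With disjoint clusters, the exponent in Theorem 2(b) can be raised by one.

**Theorem 3** *Let Assumptions 1.1–1.2 hold with $d=1$. Suppose that $h\to0$, that (7) holds, and that $k(m)\ge Am^\phi$ for constants $A>0$ and $1/s<\phi<1$. If $N^s=o(Q^{s-1/\phi})$, then (9) holds.*

With bounded clusters, this requires more than $2/\phi$ moments, where Hansen (2025) requires more than $4/\phi$.

One-way fixed effects can be removed by the within transformation, as in Section 8 of that paper. The transformed errors remain independent across clusters and satisfy Assumption 1.2 with $2^{2s}D$ in place of $D$. If $\dot P(m)$ projects on the transformed regressors, the variance term equals $\operatorname{tr}(\dot P(m)\Sigma)$, so $\lambda_{\min}(\Sigma)\ge\underline\lambda$ still implies (7). Theorems 1–3 then apply, with the leverage and the MSE computed in the transformed regression.

## 7 Sharpness

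We write $x\asymp y$ when $x/y$ is bounded away from zero and infinity.

**Theorem 4** *Fix $s>1$. There are sequences of designs with the following properties. All of them satisfy Assumptions 1.1–1.2, $h\to0$, $Q\to\infty$, and $\lambda_{\min}(\Sigma)\ge1$.*

*(a) Let $N$ and $q\to\infty$ be any integer sequences with $N^s/q^{s-1}\to\infty$. There is a one-way design with clusters of size $N$, two nested models, and two error distributions, each with $Q\asymp q$ and $\lambda_{\max}(\Sigma)\le2$, such that every selection rule $\widehat m$ has*
$$\mathbb P\big[\mathrm{MSE}(\widehat m)\ge\tfrac54Q\big]\ge\tfrac12-o(1)$$
*under at least one of the two distributions.*

*(b) Let $1/s<\phi<1$. There is a one-way design with $k(m)\ge m^\phi$, bounded $\lambda_{\max}(\Sigma)$, and $N^s\asymp Q^{s-1/\phi}$, in which $\liminf\mathbb P[\mathrm{MSE}(\widehat m_{\mathrm{CCV}})\ge\frac54Q]>0$.*

*(c) There is a two-way design with normal errors, two nested models, and $N^s=o(Q^{s-1})$, in which $\mathbb P[\mathrm{MSE}(\widehat m_{\mathrm{CCV}})\ge\frac54Q]\to1$.*

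Part (a) shows that no other selection method can improve the worst-case rate in Theorem 2(a) for the MSE criterion. Beyond that rate, cluster shocks too rare to be observed can determine which model has the smaller MSE. Part (b) shows that $o$ cannot be replaced by $O$ in Theorem 3.

Part (c) shows that Assumption 1.3 cannot be omitted. Regressors may be orthogonal to the column effects in the full sample but not after a row is deleted. CCV then charges for a variance which the full-sample estimator does not have.

## 8 Conclusion

Under the conditions of Theorem 2, deleting all linked observations gives asymptotically optimal model selection in multi-way and dyadic regressions. Among designs satisfying (7), the worst-case restriction on cluster size is now exact for nested models. It is also exact for CCV with polynomial lists ($\phi<1$) under one-way clustering.

For non-nested lists with overlapping clusters, a gap of one remains between the exponents in Theorems 2(b) and 4(b). We have also not treated two-way fixed effects, whose removal does not preserve dissociation.

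## 9 Appendix

The letter $C$ denotes a constant which may change from line to line. It depends only on the constants in the assumptions and on the parameters $p,\epsilon,\eta,\gamma$ of the statement at hand. We write $\|\cdot\|_p$ for the $L^p$ norm.

### 9.1 Moment Inequalities

For a positive semi-definite matrix $B$, define $\bar B=\sum_S\Delta_SB\Delta_S$, where the sum includes $S=\emptyset$. By (1), and because a set $U$ equals $S\cup T$ for exactly $3^{|U|}$ pairs $(S,T)$,
$$B\le\bar B,\qquad\|\bar B\|\le2^d\|B\|,\qquad\operatorname{tr}\bar B\le2^d\operatorname{tr}B,\qquad\bar{\bar B}\le3^d\bar B. \tag{10}$$

**Lemma 1** *If $v$ is dissociated with mean zero, $a$ is nonrandom, and $p\ge2$, then*
$$\|a'v\|_p\le C\sqrt N\,\|a\|\max_i\|v_i\|_p.$$

**Lemma 2** *Let $v$ be dissociated with $|v_i|\le\tau$, let $B$ be positive semi-definite, and let $p\ge2$ be an even integer. With $\zeta=N\tau^2\|B\|$,*
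$$\|v'Bv-\mathbb E[v'Bv]\|_p^2\le C\zeta\big(\mathbb E[v'\bar Bv]+\zeta\big).$$

**Lemma 3** *Let Assumptions 1.1–1.2 hold. Let $B$ be positive semi-definite, let $R>0$ satisfy $\mathbb E[e'\bar Be]\le R$, and let $\epsilon,\gamma\in(0,1)$. Then*
$$\mathbb P\big[|e'Be-\mathbb E[e'Be]|>\epsilon R\big]\le C\big(\|B\|^{s-1}\operatorname{tr}(B)(N/R)^s\big)^\gamma.$$

For the next lemma, let $\rho_1,\dots,\rho_G$ be independent Rademacher variables, independent of $e$. Let $\Lambda_\pm$ be the diagonal matrices with entries $\prod_{g\in c(i)}(1\pm\rho_g)$.

**Lemma 4** *Let Assumptions 1.1–1.2 hold, let $P$ be an orthogonal projection, and set $W=\sum_{i\not\sim j}P_{ij}e_ie_j$. For $2\le p\le2s$,*
$$\mathbb E|W|^p\le CN^{p/2}\,\mathbb E\|P\Lambda_+e\|^p.$$
*In particular, $\mathbb E[W^2]\le CN\,\mathbb E[e'\bar Pe]$.*

Lemma 1 uses the coloring device of Janson (2004). Lemma 3 uses truncation in the manner of Fuk and Nagaev (1971). Lemma 4 adapts decoupling by random selectors, as in Rudelson and Vershynin (2013).

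**Proof of Lemma 1.** Each observation is linked to at most $d(N-1)$ others. Greedy coloring therefore splits the sample into at most $dN$ classes in which no two distinct members are linked. Within a class the $v_i$ are mutually independent. For independent mean-zero variables, Whittle's (1960) inequality states that $\|\sum a_iv_i\|_p\le C(\sum a_i^2\|v_i\|_p^2)^{1/2}$. Apply it to each class, add by Minkowski's inequality, and apply Cauchy–Schwarz to the sum over classes. ■

**Proof of Lemma 2.** For $\alpha=(i,j)$, set $f_\alpha=B_{ij}(v_iv_j-\mathbb E[v_iv_j])$ and $c(\alpha)=c(i)\cup c(j)$. Define
$$F_S=\sum_{\alpha:\,S\subset c(\alpha)}f_\alpha,\qquad F=F_\emptyset=v'Bv-\mathbb E[v'Bv],\qquad\Theta^2=\sum_{S\ne\emptyset}F_S^2.$$
Note that $F_S=0$ if $|S|>2d$.

If $c(\alpha_0)$ is disjoint from each of $c(\alpha_1),\dots,c(\alpha_{p-1})$, dissociation gives $\mathbb E[f_{\alpha_0}f_{\alpha_1}\cdots f_{\alpha_{p-1}}]=0$. Sum over all such tuples, expanding each of the $p-1$ disjointness indicators by (2). This gives
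$$0=\sum_{S_1,\dots,S_{p-1}}(-1)^{|S_1|+\dots+|S_{p-1}|}\,\mathbb E\big[F_{S_1\cup\dots\cup S_{p-1}}F_{S_1}\cdots F_{S_{p-1}}\big]. \tag{11}$$
The term with all sets empty is $\mathbb E[F^p]$. A set with at most $2d$ elements is the union of at most $4^{dl}$ ordered $l$-tuples of sets. By Cauchy–Schwarz,
$$\sum_{S_1,\dots,S_l\ne\emptyset}|F_{S_1\cup\dots\cup S_l}F_{S_1}\cdots F_{S_l}|\le2^{dl}\Theta^{l+1}.$$
Put $x=\|F\|_p$ and $t=\|\Theta\|_p$. Grouping (11) by the number $l$ of nonempty sets and applying Hölder's inequality,
$$x^p\le\sum_{l=1}^{p-1}\binom{p-1}l2^{dl}x^{p-1-l}t^{l+1}=t\big[(x+2^dt)^{p-1}-x^{p-1}\big].$$
If $x>p2^dt$, this gives $x\le t[(1+1/p)^{p-1}-1]\le2t$, a contradiction. Thus
$$\|F\|_p\le p2^d\|\Theta\|_p. \tag{12}$$

Next, expand $1\{S\subset c(i)\cup c(j)\}$ as the product over $g\in S$ of
$$1\{g\in c(i)\}+1\{g\in c(j)\}-1\{g\in c(i)\}1\{g\in c(j)\}.$$
This shows that $F_S=F_S^*-\mathbb E[F_S^*]$, where
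$$F_S^*=\sum_{T\cup U=S}(-1)^{|T\cap U|}v'\Delta_TB\Delta_Uv.$$
The sum vanishes if $|S|>2d$, and otherwise has at most $9^d$ terms. If $S\neq\emptyset$, then $T$ or $U$ is nonempty, and $\|\Delta_Tv\|^2\le N\tau^2$ for $T\ne\emptyset$. By symmetry, Cauchy–Schwarz, (1), and $B^2\le\|B\|B$,
$$\sum_{S\ne\emptyset}F_S^{*2}\le2\cdot9^dN\tau^2\sum_U\sum_{T\ne\emptyset}\|\Delta_TB\Delta_Uv\|^2\le2\cdot18^d\zeta\,v'\bar Bv.$$
Centering a random vector at most doubles the $L^p$ norm of its length. With $y=\|v'\bar Bv\|_p$, (12) therefore yields
$$\|v'Bv-\mathbb E[v'Bv]\|_p\le C\sqrt{\zeta y}. \tag{13}$$
Apply (13) with $\bar B$ in place of $B$, and use (10). We obtain $y\le\mathbb E[v'\bar Bv]+C\sqrt{\zeta y}$, and hence $y\le2\mathbb E[v'\bar Bv]+C\zeta$. Substituting into (13) completes the proof. ■

**Proof of Lemma 3.** Let $\ell=\|B\|^{s-1}\operatorname{tr}(B)(N/R)^s$. We may assume that $B\ne0$. We may also assume that $\ell$ is below any fixed constant, since otherwise the bound holds after enlarging $C$. Set
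$$\delta=\ell^{(1-\gamma)/(s-1)}<1,\qquad\tau^2=\frac{\delta R}{N\|B\|}.$$
Let $v_i$ be $e_i1\{|e_i|\le\tau\}$ minus its mean, and let $w=e-v$. Both vectors are dissociated with mean zero. Also $|v_i|\le2\tau$ and $\mathbb E[w_i^2]\le D\tau^{2-2s}$.

By Lemma 1, $\|\mathbb E[ww']\|\le CN\tau^{2-2s}$. Using (10),
$$\mathbb E[w'\bar Bw]\le CN\tau^{2-2s}\operatorname{tr}B=C\ell\delta^{1-s}R=C\ell^\gamma R. \tag{14}$$
Hence $\mathbb E[v'\bar Bv]\le3R$ for small $\ell$. Furthermore,
$$|e'Be-v'Bv|\le2\sqrt{(v'Bv)(w'Bw)}+w'Bw. \tag{15}$$
Taking expectations, the means of $e'Be$ and $v'Bv$ differ by at most $C\ell^{\gamma/2}R\le\epsilon R/3$.

Choose an even $p$ with $p(1-\gamma)\ge2\gamma(s-1)$. Lemma 2 with $\zeta=4\delta R$ and Markov's inequality give
$$\mathbb P\big[|v'Bv-\mathbb E[v'Bv]|>\epsilon R/3\big]\le C\delta^{p/2}\le C\ell^\gamma.$$
By (14), $\mathbb P[w'Bw>(\epsilon/15)^2R]\le C\ell^\gamma$. Outside these two events $v'Bv\le4R$, so (15) is at most $\epsilon R/3$. The three errors sum to at most $\epsilon R$. ■

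**Proof of Lemma 4.** The mean of $(\Lambda_-)_{ii}(\Lambda_+)_{jj}$ is $1\{i\not\sim j\}$, because a shared cluster contributes the factor $1-\rho_g^2=0$. Thus $W=\mathbb E[e'\Lambda_-P\Lambda_+e\mid e]$, and Jensen's inequality gives $\mathbb E|W|^p\le\mathbb E|e'\Lambda_-P\Lambda_+e|^p$.

Given $\rho$, there is no link between the supports of $\Lambda_-$ and $\Lambda_+$, so $\Lambda_-e$ and $\Lambda_+e$ are independent. Condition on $\rho$ and $\Lambda_+e$, and apply Lemma 1 with $v=\Lambda_-e$ and $a=P\Lambda_+e$. Since $|v_i|\le2^d|e_i|$, this proves the first bound.

Finally, $\Lambda_+=\sum_S(\prod_{g\in S}\rho_g)\Delta_S$ and these products of signs are orthonormal. Hence $\mathbb E\|P\Lambda_+e\|^2=\mathbb E[e'\bar Pe]$. ■

### 9.2 Intermediate Results

Fix a model and suppress $m$. Define
$$B_0=P,\qquad B_1=\sum_{|S|\text{ odd}}\Delta_SP\Delta_S,\qquad B_2=\sum_{|S|\text{ even},\,S\ne\emptyset}\Delta_SP\Delta_S,\qquad Z_l=e'B_le.$$
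Then $\bar P=B_0+B_1+B_2$ and $\mathbb E[Z_1+Z_2]=\bar V$. By (1) and (2),
$$\|B_1+B_2\|\le2^dh,\qquad\operatorname{tr}(B_1+B_2)\le2^dk,\qquad W=Z_0-Z_1+Z_2. \tag{16}$$
Dissociation gives $\mathbb E[W]=0$.

The next expansion is deterministic. It replaces the block-diagonal formula for deleted residuals, which is unavailable when clusters overlap.

**Lemma 5** *If $\theta=(6^dh)^{1/2}\le1/2$, then*
$$|\mathrm{CCV}-e'e-L-2b'e+2W|\le14\theta(Z_1+Z_2+L).$$

**Proof.** Reparameterize so that $X'X=I_k$. In this proof $S,T,U$ range over nonempty sets with at most $d$ elements. Let $\widehat u=(I_n-P)Y$, and define
$$\iota_S=(-1)^{|S|+1},\qquad\Gamma_S=X'\Delta_SX,\qquad z_S=X'\Delta_S\widehat u,\qquad J_\pm(x)=x'(B_1\pm B_2)x.$$
We have $\|\Gamma_S\|\le h$ and $\sum_S\Gamma_S^2\le2^dhI_k$. Also $\sum_S\|z_S\|^2=J_+(\widehat u)$ and $\sum_S\iota_S\|z_S\|^2=J_-(\widehat u)$. By (2),
$$\Gamma_{(i)}:=\sum_{j\sim i}X_jX_j'=\sum_{S\subset c(i)}\iota_S\Gamma_S,\qquad z_{(i)}:=\sum_{j\sim i}X_j\widehat u_j=\sum_{S\subset c(i)}\iota_Sz_S.$$
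Here $\|\Gamma_{(i)}\|\le dh<1$. Since $X'\widehat u=0$, the $i$th prediction error in (3) is $\widehat u_i+r_i$, where
$$r_i=X_i'(I_k-\Gamma_{(i)})^{-1}z_{(i)}.$$

Consider arrays $y=(y_U)$ of $k$-vectors, with $\|y\|^2=\sum_U\|y_U\|^2$ and $[y]_i=\sum_{U\subset c(i)}y_U$. Define a linear map on these arrays by
$$(\mathcal Gy)_U=\sum_{S\cup T=U}\iota_S\Gamma_Sy_T.$$
It satisfies $[\mathcal Gy]_i=\Gamma_{(i)}[y]_i$ and
$$\|\mathcal Gy\|^2\le3^d\sum_{S,T}\|\Gamma_Sy_T\|^2\le\theta^2\|y\|^2.$$
Let $y^0_U=\iota_Uz_U$, and let $y$ be the unique solution of $y=y^0+\mathcal Gy$. Then $(I_k-\Gamma_{(i)})[y]_i=z_{(i)}$, so $r_i=X_i'[y]_i$. Moreover,
$$\|y\|\le2J_+(\widehat u)^{1/2},\qquad\|y-y^0\|\le2\theta J_+(\widehat u)^{1/2}.$$
Since $\widehat u'r=\sum_Uz_U'y_U$, it follows that $|\widehat u'r-J_-(\widehat u)|\le2\theta J_+(\widehat u)$. In addition,
$$\|r\|^2\le2^d\sum_Uy_U'\Gamma_Uy_U\le4\theta^2J_+(\widehat u)\le2\theta J_+(\widehat u).$$
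Therefore
$$|\mathrm{CCV}-\|\widehat u\|^2-2J_-(\widehat u)|\le6\theta J_+(\widehat u). \tag{17}$$

Now write $\widehat u=e+w$ with $w=\mu-\widehat\mu$. By (16), $J_+(w)\le\theta^2L$. Thus $J_+(\widehat u)\le2J_+(e)+L/2$, and
$$|J_-(\widehat u)-J_-(e)|\le2\sqrt{J_+(e)J_+(w)}+J_+(w)\le\theta J_+(e)+\tfrac32\theta L.$$
Together with (17),
$$|\mathrm{CCV}-\|\widehat u\|^2-2J_-(e)|\le14\theta J_+(e)+6\theta L.$$
To finish, substitute $\|\widehat u\|^2=e'e+\|b\|^2+2b'e-Z_0$, $J_-(e)=Z_0-W$, $J_+(e)=Z_1+Z_2$, and $L=\|b\|^2+Z_0$. ■

**Lemma 6** *Let Assumption 1 hold, let $R\ge\mathrm{MSE}$, and set $\ell=k(N/R)^s$. For $\eta,\gamma\in(0,1)$, the inequalities*
$$|b'e|\le\eta R,\qquad|Z_l-\mathbb E[Z_l]|\le\eta R\quad(l=0,1,2) \tag{18}$$
*all hold outside an event of probability at most $C\min\{\ell^\gamma,\ N/R+(h^{s-1}\ell)^\gamma\}$.*

**Proof.** Since $B_l\le\bar P$, (10) and Assumption 1.3 give $\mathbb E[e'\bar B_le]\le3^d(1+K)R$. Apply Lemma 3 with this bound in place of $R$, and use (16). The failure probability is at most $C(h^{s-1}\ell)^\gamma$ for $l=1,2$, and at most $C\ell^\gamma$ for $l=0$. By Lemma 1 with $p=2s$,
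$$\mathbb P[|b'e|>\eta R]\le\min\{1,C(N/R)^s\}\le C\ell^\gamma.$$
As $h\le1$, this proves the first bound in the minimum.

For the second, Lemmas 1 and 4 with $p=2$ give
$$\mathbb P[|b'e|>\eta R]+\mathbb P[|W|>\eta R/3]\le CN/R.$$
Now use $Z_0=W+Z_1-Z_2$, together with the bounds for $Z_1$ and $Z_2$ at tolerance $\eta/3$. ■

### 9.3 Proof of Theorem 1

We use monotonicity to pass from a geometric grid to all models, as in Etemadi's (1981) proof of the strong law.

Fix $\eta\in(0,1)$ and a nested family $\mathcal F$. For $t=1,2,\dots$, set $R_t=2^tQ_{\mathcal F}$ and consider the models in $\mathcal F$ with $R_t/2\le\mathrm{MSE}(m)<R_t$. For these models, the four numbers
$$\|b(m)\|^2,\qquad\mathbb E[Z_0(m)],\qquad\mathbb E[Z_1(m)],\qquad\mathbb E[Z_2(m)]$$
lie in $[0,(1+K)R_t]$. We can therefore divide the models into at most $(1+(1+K)/\eta)^4$ groups, within each of which every one of the four numbers varies by at most $\eta R_t$. Each group has a smallest model $m_-$ and a largest model $m_+$ in the nesting order.

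Apply Lemma 6 with $R=R_t$ to these endpoints. They have $k(m)\le R_t/\lambda_{\mathcal F}$, so $\ell\le2^{-t(s-1)}\omega_{\mathcal F}$. Both bounds in Lemma 6 are thus geometrically summable in $t$. Outside an event of probability at most $C\pi_{\mathcal F}$, (18) holds at every endpoint for every $t$.

Suppose that this is so, and let $m$ belong to a group with endpoints $m_\pm$. Nesting gives $Z_l(m_-)\le Z_l(m)\le Z_l(m_+)$, and hence
$$|Z_l(m)-\mathbb E[Z_l(m)]|\le2\eta R_t,\qquad l=0,1,2. \tag{19}$$
The vector $b(m_-)-b(m)=(P(m)-P(m_-))\mu$ lies in the range of $P(m_+)$. Its squared length is $\|b(m_-)\|^2-\|b(m)\|^2\le\eta R_t$. Since $Z_0(m_+)\le2R_t$,
$$|b(m)'e|\le|b(m_-)'e|+\sqrt{\eta R_tZ_0(m_+)}\le3\sqrt\eta\,R_t.$$
From (16) and (19),
$$|W(m)|\le6\eta R_t,\qquad|L(m)-\mathrm{MSE}(m)|\le2\eta R_t,\qquad Z_1(m)+Z_2(m)+L(m)\le(7+K)R_t.$$
By Lemma 5 and $R_t\le2\mathrm{MSE}(m)$, the ratio in (8) is at most $44\sqrt\eta+28(7+K)\theta$.

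Choose $\eta$ and $h_0$ so that this is at most $\epsilon$ and $\theta\le1/2$. A union bound over the families gives (8). ■

### 9.4 Proof of Theorem 2

When the maximum in (8) is at most $\epsilon$,
$$(1-\epsilon)\mathrm{MSE}(\widehat m_{\mathrm{CCV}})\le\mathrm{CCV}(\widehat m_{\mathrm{CCV}})-e'e\le\mathrm{CCV}(m_{\mathrm{opt}})-e'e\le(1+\epsilon)Q.$$
On the same event, $L(\widehat m_{\mathrm{CCV}})\le(1+\epsilon)\mathrm{MSE}(\widehat m_{\mathrm{CCV}})$ and $\min_mL(m)\ge(1-\epsilon)Q$. Since $\epsilon$ is arbitrary, Theorem 1 implies (9).

In case (a), use a single family. Then $\omega_{\mathcal F}=O(1)$ and $(N/Q)^s=O(1/Q)\to0$. Since $h\to0$, we have $\pi_{\mathcal F}\to0$.

In case (b), $\mathrm{MSE}(m)\ge\max\{Q,\underline\lambda Am^\phi\}$. Splitting the sum at $m=Q^{1/\phi}$, as in Hansen (2025), gives
$$\sum_m\mathrm{MSE}(m)^{-t}\le CQ^{1/\phi-t}\qquad\text{for fixed }t>1/\phi\text{ and }Q\ge1. \tag{20}$$
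The hypothesis forces $\kappa>0$. Define $\gamma$ by $1/(\gamma\phi)=s-1-\kappa$. Then $0<\gamma<1$ and $\gamma(s-1)>1/\phi$. Take each model as its own family. By (7) and (20),
$$\sum_{\mathcal F}\omega_{\mathcal F}^\gamma\le CN^{s\gamma}\sum_m\mathrm{MSE}(m)^{-\gamma(s-1)}\le C(N^s/Q^\kappa)^\gamma\to0.\qquad■$$

### 9.5 Proof of Theorem 3

The rate condition implies $Q\to\infty$. Fix $m$ and set
$$R=\mathrm{MSE}(m),\qquad\nu=(1/\phi-1)/s>0,\qquad t=R^{1-\nu}.$$
Here $Z_2=0$ and $Z_1=\sum_g\chi_g$, where the $\chi_g=\|P\Delta_ge\|^2$ are independent and $\sum_g\mathbb E[\chi_g]=\operatorname{tr}(P\Sigma)\le R$.

We have $\mathbb E\|\Delta_ge\|^{2s}\le DN^s$ and $\|\Delta_gP\Delta_g\|^s\le\operatorname{tr}(\Delta_gP\Delta_g)$. For large $n$, $N^s\le Q^{s-1/\phi}\le R^{s-1/\phi}$. Using (7),
$$\sum_g\mathbb E[\chi_g^s]\le DN^sk\le Ct^s\le CR^s. \tag{21}$$

The Hilbert-space Rosenthal inequality (Hansen, 2015) states that, for independent mean-zero vectors $v_g$ and $p\ge2$,
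$$\mathbb E\Big\|\sum_gv_g\Big\|^p\le C\Big[\Big(\sum_g\mathbb E\|v_g\|^2\Big)^{p/2}+\sum_g\mathbb E\|v_g\|^p\Big],$$
with $C$ depending only on $p$. Apply it conditionally on $\rho$ to $P\Lambda_+e=\sum_g(1+\rho_g)P\Delta_ge$. With (21), this gives $\mathbb E\|P\Lambda_+e\|^{2s}\le CR^s$. Lemmas 1 and 4 then yield
$$\mathbb P[|b'e|+|W|>\epsilon R]\le C(N/R)^s. \tag{22}$$

For $Z_1$ we need only the lower tail. Let $Z^*=\sum_g\min\{\chi_g,t\}\le Z_1$. By (21),
$$\mathbb E[Z_1-Z^*]\le t^{1-s}\sum_g\mathbb E[\chi_g^s]\le Ct\le\epsilon R$$
for large $n$, uniformly in $m$. The summands of $Z^*$ are independent and nonnegative, and their second moments sum to at most $tR$. Chernoff's bound, with $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, gives
$$\mathbb P\big[Z_1<\mathbb E[Z_1]-2\epsilon R\big]\le\exp(-\epsilon^2R^\nu/2)\le CR^{-s}. \tag{23}$$

By (20), the sums of (22) and (23) over $m$ are $O(N^sQ^{1/\phi-s})=o(1)$. Since $L=\|b\|^2+Z_1+W$, it follows that
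$$\min_m\frac{L(m)}{\mathrm{MSE}(m)}\ge1-o_p(1). \tag{24}$$
Also $Z_1\le L+|W|$. Lemma 5, (22), and (24) now imply
$$\max_m\frac{|\mathrm{CCV}(m)-e'e-L(m)|}{L(m)}=o_p(1),$$
which proves the second part of (9).

The variable $x=L(m_{\mathrm{opt}})/Q$ is nonnegative with mean one. By (24), $\mathbb E|x-1|=2\mathbb E[\max\{1-x,0\}]\to0$. Consequently,
$$\mathrm{MSE}(\widehat m_{\mathrm{CCV}})\le(1+o_p(1))L(\widehat m_{\mathrm{CCV}})\le(1+o_p(1))L(m_{\mathrm{opt}})=(1+o_p(1))Q.\qquad■$$

### 9.6 Proof of Theorem 4

In each construction $e_i=\xi_i+u_{g(i)}$. The $\xi_i$ are independent standard normal variables, and the $u_g$ are independent mean-zero cluster effects, independent of the $\xi_i$. Thus $\Sigma\ge I_n$.

**Part (a).** Let $p_0=N^{-s/(s-1)}$. By hypothesis $qp_0\to0$, so we can choose integers $H\to\infty$ with $qHp_0\to0$. Take $q$ blocks, each consisting of $H$ clusters of size $N$. Model 1 has an intercept and model 2 has the $q$ block dummies, so $h=1/H$. Let $\mu$ be constant within blocks and orthogonal to the intercept, with $\|\mu\|^2=3q/2$.

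Under $\mathbb P_0$, all $u_g$ are zero. Under $\mathbb P_1$, $u_g=\pm N^{1/(2s-2)}$ with probability $p_0/2$ each, and $u_g=0$ otherwise. In the latter case $\mathbb E|u_g|^{2s}=1$ and $N\operatorname{var}(u_g)=1$. Hence Assumption 1.2 and $\lambda_{\max}(\Sigma)\le2$ hold under both distributions. The pair $(\mathrm{MSE}(1),\mathrm{MSE}(2))$ equals
$$(3q/2+1,\ q)\ \text{ under }\mathbb P_0,\qquad(3q/2+2,\ 2q)\ \text{ under }\mathbb P_1.$$
For $q\ge20$, the wrong choice has MSE at least $5Q/4$ in either case. The total variation distance between the two laws of $Y$ is at most the probability that some $u_g\ne0$, which is at most $qHp_0\to0$. Therefore
$$\mathbb P_0[\widehat m=1]+\mathbb P_1[\widehat m=2]\ge1-o(1).$$

**Part (b).** For integers $q\to\infty$, set
$$M=\lfloor q^{1/\phi}\rfloor,\qquad N=\lceil q^{1-1/(s\phi)}\rceil,\qquad a=(q/N)^{1/2}.$$
Take $q$ blocks of $M$ clusters of size $N$, with $I_1,\dots,I_M$ forming the first block. In the first block, $\mu_i=a$, and $u_g=\pm a$ with probability $1/(2M)$ each and is otherwise zero. In the other blocks, $\mu_i=u_g=0$. Then $\mathbb E|u_g|^{2s}\le2$ and $\lambda_{\max}(\Sigma)=1+q/M\to1$.

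Every model contains the dummies for the other $q-1$ blocks. Model 1 adds the regressor $\mu$. Model $m=2,\dots,M$ adds the regressor $\mu+a1_{I_m}$. Thus $k(m)=q\ge m^\phi$ and $h\le4/M$. We have $b(1)=0$, while for $m\ge2$
$$b(m)=\frac2{M+3}\mu-\frac{M+1}{M+3}a1_{I_m},\qquad\|b(m)\|^2=\frac{M-1}{M+3}q.$$
Hence $Q=\mathrm{MSE}(1)=q+o(q)$, every other model has MSE $2q+o(q)$, and $N^s\asymp Q^{s-1/\phi}$.

With probability tending to $\exp(-1)/2$, exactly one cluster effect is nonzero, it equals $a$, and its index $m$ is at least 2. Condition on such a realization. The other blocks contribute equally to all of the criteria, so we apply Lemma 5 to the first block alone, where models 1 and $m$ have one regressor each.

On that block $e=a1_{I_m}+\xi$. For both models, $Z_0$ and $Z_1$ have conditional means at most $2hq+2=O(1)$, so $Z_0$, $Z_1$, and $W$ are $O_p(1)$. Also $b(m)'e=-\|b(m)\|^2+O_p(\sqrt q)$. It follows that
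$$\mathrm{CCV}(m)-\mathrm{CCV}(1)=\|b(m)\|^2+2b(m)'e+o_p(q)=-q+o_p(q).$$
By symmetry this is uniform in $m$. Thus $\liminf\mathbb P[\widehat m_{\mathrm{CCV}}\ne1]\ge\exp(-1)/2$.

**Part (c).** Let $H$ be even. Take $q$ blocks, each with its own $H$ rows and $H$ columns and with $H$ observations per cell. Then $N=H^2$. The $u_g$ are standard normal column effects.

Let $x_j$ equal $1$ on half of the rows of block $j$, $-1$ on the other half, and zero outside the block. Model 2 has the regressors $x_1,\dots,x_q$ and model 1 has only their sum, so $h=1/H$. Choose $\mu$ in the span of model 2 and orthogonal to model 1, with $\|\mu\|^2=3q/2$. The regressors are orthogonal to the column dummies, so
$$\mathrm{MSE}(1)=3q/2+1,\qquad\mathrm{MSE}(2)=q=Q.$$

Consider model 2 after deleting the row and the column of an observation $i$ in block $j$. There remain $H(H-1)^2$ observations in that block, and $x_j$ sums to $\pm H$ in each of its $H-1$ remaining columns. The coefficient estimate for block $j$ is unbiased, is independent of $e_i$, and has variance
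$$\frac1{H(H-1)^2}+\frac1{(H-1)^3}>\frac2{H^3}.$$
Each block has $H^3$ observations. Hence $\mathrm{CCV}(2)-e'e$ is a sum of $q$ i.i.d. terms whose mean exceeds 2.

Hold $H$ fixed and let $q\to\infty$. By the law of large numbers, $(\mathrm{CCV}(2)-e'e)/q$ converges in probability to a limit above 2. Model 1 has leverage $1/(qH)$ and bounded $\bar V(1)$, so Theorem 1 applied to it alone gives $(\mathrm{CCV}(1)-e'e)/q\to_p3/2$. Therefore $\mathbb P[\widehat m_{\mathrm{CCV}}=1]\to1$.

For each $H$, choose $q$ so large that this probability exceeds $1-1/H$ and $N^s/q^{s-1}\le1/H$. Letting $H\to\infty$ gives the required sequence. ■
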